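# Filtering-Ranking Learning with One-Sided Filters: A Perceptron Bound and Nearly Matching Statistical Query and Lattice Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filtering-ranking recognizer discards phrase boundaries with linear filters and ranks the surviving structures with a linear score. Carreras, Màrquez and Castro asked for a convergence theory in which the filters may make one-sided errors. We study how the cost of learning then depends on the sentence length $n$, the filter margin $\gamma$ and the ranker margin $\delta$. When the two layers are separable only jointly, a kernel perceptron makes $(2n/\delta)^{O(\gamma^{-1/2})}$ mistakes. Our main result is that the exponent cannot be improved by much, even with $\delta\geq 1/(2n)$. For small $\gamma$, and $n$ above a fixed power of $1/\gamma$, statistical query learners have complexity $n^{\Omega(\gamma^{-1/2}/\log(1/\gamma))}$, and no kernel gives a smaller perceptron bound. If Learning With Errors is exponentially hard, every algorithm needs time $n^{\Omega(\gamma^{-1/2}/\Lambda^4)}$, where $\Lambda=\log(\gamma^{-1}\log n)$, provided that $\gamma^{-1/2}/\Lambda^4$ and $(\log n)/\Lambda^3$ exceed a constant. The same upper and lower bounds hold for learning an intersection of $n$ halfspaces with margin $\gamma$, and for learning a one-sided filter to accuracy $1/n$.

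**Keywords:** Online Learning, Perceptrons, Partial Parsing, One-Sided Errors, Intersections of Halfspaces, Hardness of Learning

## 1. Introduction

Many systems for structured prediction work in two layers. A cheap filter removes implausible parts of the output, and a ranker chooses among the structures that remain (see, e.g., Weiss & Taskar, 2010). The two kinds of filtering error have very different effects. A correct part that is removed cannot be recovered, whereas an incorrect part that survives may still be rejected by the ranker. A good filter therefore need not be a good classifier.

Carreras, Màrquez and Castro (2005) built this asymmetry into the FR-Perceptron, which trains both layers of a phrase recognizer from the errors of its final output. Their convergence proof, however, assumes that the filters can classify every word correctly, and that the ranker can find the correct structure without their help. Under those hypotheses the layers could be trained independently, with a mistake bound polynomial in all the parameters. The authors leave open what can be guaranteed when the filters make one-sided errors.

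The question is related to learning an intersection of $m$ halfspaces with margin $\gamma$, since a structure survives only if all its boundaries do. Klivans and Servedio (2008) gave an algorithm for that problem with running time $(\gamma^{-1}\log m)^{O(\gamma^{-1/2}\log m)}$, up to a polynomial in the dimension. Goel and Klivans (2019) obtained time polynomial in $m$ for each fixed $\gamma$, with an exponent that grows as $\gamma$ decreases. The known lower bounds (Klivans & Sherstov, 2007, 2009; Tiegel, 2024; Patel & Vempala, 2026) let the margin shrink as the instance grows. To our knowledge, none of them excludes complexity $f(\gamma)\,m^{O(1)}$. For parsing, such a bound would mean that one-sided errors have a price depending on the margin, but that long sentences cause no special difficulty.

In this paper we first give a convergence result with one-sided errors. We assume only that some pair of filters and some ranker, used together, recognize the data with margins $\gamma$ and $\delta$. A structured perceptron with a polynomial kernel on boundary words then makes $(2n/\delta)^{O(\gamma^{-1/2})}$ mistakes on sentences of length at most $n$. This adapts the polynomial of Klivans and Servedio to structured outputs.

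The main contribution is a pair of lower bounds showing that the exponent $\gamma^{-1/2}$ is nearly the right one.

- For every small enough $\gamma$ and every $n$ above a fixed power of $1/\gamma$, statistical query learners have complexity $n^{\Omega(\gamma^{-1/2}/\log(1/\gamma))}$ (Theorem 3). In particular, complexity $f(\gamma)\,n^{O(1)}$ is impossible in this model for every function $f$.
- If Learning With Errors is exponentially hard, a bound with the same exponent, up to logarithmic factors, holds for all algorithms (Theorem 4). Roughly, it requires $1/\gamma$ to exceed a power of $\log\log n$, and $\log n$ to exceed a power of $\log(1/\gamma)$.

Both bounds allow arbitrary hypotheses. They hold even if the ranker is known and all correct phrases have two words. They also apply to intersections of halfspaces, and to the task of learning the filter alone.

The proofs turn a sentence into a list of possible certificates, one for every second word. The filter blocks a word whose certificate is correct, and a single blocked word changes the best parse. The difficulty is to check long certificates with a margin that does not depend on their length. We take the idea for this from Merlin–Arthur communication protocols (Aaronson & Wigderson, 2009) and their use in fine-grained complexity (Rubinstein, 2018; Chen & Williams, 2019; Abboud & Ron-Zewi, 2024).

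Section 2 states the model and Section 3 proves the upper bounds. Section 4 defines three learning tasks and a reduction common to them. Section 5 proves the lower bounds and compares them with earlier work. Section 6 lists what remains open. Logarithms are in base two unless written $\ln$.

## 2. Phrase Recognition

### 2.1. Formalization

A sentence $x$ has at most $n$ words. A *phrase* is a pair $(s,e)$ of positions with $s\leq e$, and we consider one type of phrase. Two phrases *overlap* if they share a word and neither contains the other. A *solution* is a set of phrases with no overlaps. In *chunking*, no phrase of a solution may contain another. Our results hold with or without this restriction. In both cases a solution has at most $2n$ phrases.

Each word has a feature vector $\phi_{\rm w}(x_i)$ and each phrase has a feature vector $\phi_{\rm p}(s,e)$, both in the unit ball of $\mathbb R^d$. They may depend on the whole sentence, but not on the other phrases of a solution. We write
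$$\Phi(x,y)=\sum_{(s,e)\in y}\phi_{\rm p}(s,e).$$

### 2.2. The Model with One-Sided Filters

A recognizer consists of a start filter $\mathbf w_S$, an end filter $\mathbf w_E$ and a ranker $\mathbf w$. A phrase $(s,e)$ is *blocked* if $\mathbf w_S\cdot\phi_{\rm w}(x_s)\leq0$ or $\mathbf w_E\cdot\phi_{\rm w}(x_e)\leq0$. The output maximizes $\mathbf w\cdot\Phi(x,y)$ over the solutions with no blocked phrase. Throughout, $0<\gamma\leq1/4$ and $0<\delta\leq1$.

**DEFINITION 1.** *A set of examples is jointly separable with margins $(\gamma,\delta)$ if there are vectors $\mathbf w_S^*,\mathbf w_E^*,\mathbf w^*$ of norm at most one such that, for every example $(x,y)$:*

1. *Every $(s,e)\in y$ has $\mathbf w_S^*\cdot\phi_{\rm w}(x_s)\geq\gamma$ and $\mathbf w_E^*\cdot\phi_{\rm w}(x_e)\geq\gamma$.*
2. *Every solution $z\neq y$ either contains a phrase blocked by these filters, or satisfies $\mathbf w^*\cdot\Phi(x,y)\geq\mathbf w^*\cdot\Phi(x,z)+\delta$.*

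The filters may accept any number of words that are not boundaries. The ranker may prefer wrong solutions, as long as the filters remove them. With features normalized as above, the two separability hypotheses of Carreras et al. (2005) imply this condition.

## 3. Online Learning with One-Sided Errors

### 3.1. The Learning Algorithm

For an integer $D$, let
$$\psi(a)=\Big(\tbinom Di^{1/2}a^{\otimes i}\Big)_{i=0}^D,\qquad\text{so that}\qquad\psi(a)\cdot\psi(a')=(1+a\cdot a')^D .$$
On the unit ball, $\|\psi(a)\|^2\leq2^D$. The algorithm replaces the two filters by real-valued scores in this feature space. It is the structured perceptron of Collins (2002), applied to
$$\Psi(x,y)=\sum_{(s,e)\in y}\big(\phi_{\rm p}(s,e),\ \psi(\phi_{\rm w}(x_s)),\ \psi(\phi_{\rm w}(x_e))\big).$$

```
input: the degree D
W := 0
for each example (x, y)
    ŷ := a solution z maximizing W · Ψ(x, z)
    if ŷ ≠ y then W := W + Ψ(x, y) − Ψ(x, ŷ)
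```
*Figure 1. The perceptron with boundary kernels.*

The score is a sum over phrases, so the usual dynamic programs find $\hat y$. In dual form, the time per sentence is polynomial in $n$, $d$, $D$ and the number of earlier mistakes.

### 3.2. Convergence Proof

We use the following result of Novikoff (1962) and Collins (2002). Suppose that, for all examples $(x,y)$ and all $z\neq y$,
$$\|\Psi(x,y)-\Psi(x,z)\|\leq R\qquad\text{and}\qquad W^*\cdot(\Psi(x,y)-\Psi(x,z))\geq\delta'.$$
Then the perceptron makes at most $R^2\|W^*\|^2/\delta'^2$ mistakes.

To construct $W^*$, we turn a filter into a penalty. The penalty must be small on correct boundaries, but it may be arbitrarily large on blocked ones. This freedom is the source of the square root. The polynomial follows Klivans and Servedio (2008), and the bound on its norm follows the method of Shalev-Shwartz, Shamir and Sridharan (2011).

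**LEMMA 1.** *Let $0<\varepsilon<1$ and $D=2\lceil\ln(4/\varepsilon)/(4\sqrt\gamma)\rceil$. For every $u$ with $\|u\|\leq1$ there is a vector $U(u)$ of norm at most $9^D$ such that, for every $a$ in the unit ball:*

- *$U(u)\cdot\psi(a)\geq0$;*
- *$U(u)\cdot\psi(a)\geq1$ if $u\cdot a\leq0$;*
- *$U(u)\cdot\psi(a)\leq\varepsilon$ if $u\cdot a\geq\gamma$.*

*Proof.* Let $j=D/2$, let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$l(t)=\frac{1+\gamma-2t}{1-\gamma},\qquad P(t)=\frac{T_j(l(t))^2}{T_j(l(0))^2}.$$
Clearly $P\geq0$. For $t\leq0$ we have $l(t)\geq l(0)>1$, and $T_j$ is increasing on $[1,\infty)$, so $P(t)\geq1$.

The map $l$ sends $[\gamma,1]$ onto $[-1,1]$, where $|T_j|\leq1$. Moreover,
$$T_j(l(0))\geq\frac12\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^j\geq\frac12e^{2j\sqrt\gamma}.$$
Hence $P\leq4e^{-4j\sqrt\gamma}\leq\varepsilon$ on $[\gamma,1]$.

The sum of the absolute values of the coefficients is submultiplicative, and for $l$ it is at most $13/3$. The recurrence $T_{i+1}(l)=2lT_i(l)-T_{i-1}(l)$ bounds it by $9^j$ for $T_j(l)$, by induction. So the coefficients of $P$ satisfy $\sum_i|P_i|\leq9^D$. The vector $U(u)=\big(P_i\binom Di^{-1/2}u^{\otimes i}\big)_{i=0}^D$ has norm at most $9^D$, and $U(u)\cdot\psi(a)=P(u\cdot a)$. □

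**THEOREM 1.** *Let $D=2\lceil\ln(160n^2/\delta)/(4\sqrt\gamma)\rceil$. On any sequence of examples that is jointly separable with margins $(\gamma,\delta)$, the algorithm of Figure 1 makes at most*
$$\frac{10^4\,n^4\,162^D}{\delta^2}=(2n/\delta)^{O(\gamma^{-1/2})}$$
*mistakes.*

*Proof.* Apply Lemma 1 with $\varepsilon=\delta/(40n^2)$, and set
$$W^*=\big(\mathbf w^*,\,-5nU(\mathbf w_S^*),\,-5nU(\mathbf w_E^*)\big).$$
Under $W^*$, a solution receives its ranker score minus a non-negative penalty. The correct solution $y$ has at most $4n$ boundaries, so its penalty is at most $20n^2\varepsilon=\delta/2$.

Let $z\neq y$. If $z$ has no blocked phrase, its ranker score is lower than that of $y$ by at least $\delta$. Otherwise its penalty is at least $5n$, while its ranker score exceeds that of $y$ by at most $4n$. In both cases
$$W^*\cdot(\Psi(x,y)-\Psi(x,z))\geq\delta/2.$$
Finally, $\|W^*\|^2\leq51n^2\,81^D$, and we may take $R^2=48n^2\,2^D$. The perceptron bound gives the claim. □

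### 3.3. Learning a Filter That Prunes

The learner of Theorem 1 scores every phrase. To save work, one also wants a filter that removes as many words as the best one-sided linear filter does. This is *reliable learning* in the sense of Kalai, Kanade and Mansour (2012). The next result is an online form of the method of Kanade and Thaler (2014) and Goel, Kanade, Klivans and Thaler (2017).

Consider $T$ word vectors $a_t$ in the unit ball. After deciding whether to block $a_t$, the learner is told whether it is *gold*, that is, a true boundary. Call $u$ *one-sided* if $\|u\|\leq1$ and $u\cdot a_t\geq\gamma$ for every gold word. Let $\mathrm{opt}(u)$ be the number of non-gold words with $u\cdot a_t>0$.

**THEOREM 2.** *Let $0<\varepsilon\leq1/2$. There is $T_0=(1/\varepsilon)^{O(\gamma^{-1/2})}$ such that, for each $T\geq T_0$, a randomized online filter running in time polynomial in $T$ and $d$ has the following guarantee. For every sequence and every one-sided $u$, in expectation it blocks at most $2\varepsilon T$ gold words and passes at most $\mathrm{opt}(u)+2\varepsilon T$ non-gold words.*

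*Proof.* Take $D$ from Lemma 1 with error $\varepsilon^2$. The filter keeps a vector $v$, and blocks $a_t$ with probability $v\cdot\psi(a_t)$ clipped to $[0,1]$. It runs online gradient descent from $v=0$ on the convex losses
$$\ell_t(v)=\begin{cases}\max\{0,\,v\cdot\psi(a_t)\}/\varepsilon&\text{if }a_t\text{ is gold},\\ \max\{0,\,1-v\cdot\psi(a_t)\}&\text{otherwise.}\end{cases}$$
These have Lipschitz constant $G=2^{D/2}/\varepsilon$. With step size $9^D/(G\sqrt T)$, the regret against any vector of norm at most $9^D$ is at most $9^DG\sqrt T$ (Zinkevich, 2003). This is at most $\varepsilon T$ when $T\geq T_0=(9^DG/\varepsilon)^2$.

By Lemma 1, the total loss of $U(u)$ is at most $\mathrm{opt}(u)+\varepsilon T$. Therefore
$$\varepsilon^{-1}\,\mathbb E[\text{gold words blocked}]+\mathbb E[\text{non-gold words passed}]\leq\mathrm{opt}(u)+2\varepsilon T.$$
Both claims follow, since $\mathrm{opt}(u)\leq T$ and $\varepsilon\leq1/2$. The iterates are stored in dual form. □

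## 4. The Problems: Recognition, Filtering and Intersections

We consider three tasks, each with a size parameter $m\geq2$ and a margin $\gamma$. Examples are drawn independently from an unknown distribution, and the learner may output any randomized hypothesis. Probabilities are taken over the training data, all coin tosses and a fresh test example.

- **Task A (phrase recognition).** Sentences have at most $2m$ words, and the support of the distribution is jointly separable with margins $(\gamma,1/(4m))$. The learner must find the correct solution with probability at least $3/4$.
- **Task B (one-sided filtering).** Words lie in the unit ball, and some $u$ is one-sided on the support. For every such $u$, the learner must achieve
$$\Pr[\text{gold, blocked}]\leq\tfrac1{8m},\qquad\Pr[\text{non-gold, passed}]\leq\Pr[\text{non-gold},\ u\cdot a>0]+\tfrac1{8m}.$$
- **Task C (intersection of halfspaces).** Points $a$ and unknown vectors $u_1,\dots,u_m$ lie in the unit ball. A positive point has $u_i\cdot a\geq\gamma$ for all $i$, and a negative point has $u_i\cdot a\leq-\gamma$ for some $i$. The learner must predict the label with probability at least $3/4$.

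**COROLLARY 1.** *Each task can be solved with $m^{O(\gamma^{-1/2})}d^{O(1)}$ arithmetic operations.*

*Proof.* An online learner with mistake bound $M$ has error at most $1/4$ if it is stopped at a uniformly random round among $4M$. This and Theorem 1 settle Task A. For Task B, output a uniformly random iterate of the filter in Theorem 2, with $\varepsilon=1/(16m)$.

For Task C, apply Lemma 1 with $\varepsilon=1/(4m)$. The function $\frac12-\sum_iU(u_i)\cdot\psi(a)$ is at least $1/4$ on positive points and at most $-1/2$ on negative ones. It is linear in $\psi(a)$ with norm at most $1+m9^D$, so the kernel perceptron applies. □

### 4.1. Witness Systems

A *prediction problem* is a family of distributions $\mathcal D_\kappa$, indexed by a key $\kappa$, on pairs $(\xi,b)$ in which the label $b$ is a uniform bit. The goal is to predict $b$ from $\xi$ without being told the key.

**DEFINITION 2.** *A witness system with parameters $(k,L,\theta)$, where $0<\theta\leq1$, consists of vectors $A_t(\xi),B_t(\kappa)\in\{0,1\}^k$ for $1\leq t\leq L$, and a non-empty set $\mathcal C\subseteq\{0,\dots,k\}^L$ that depends on neither $\xi$ nor $\kappa$. Writing*
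$$\Delta(c)=\frac1L\sum_{t=1}^L\big(c_t-A_t(\xi)\cdot B_t(\kappa)\big)^2,$$
*we require, for every $(\xi,b)$ in the support of $\mathcal D_\kappa$:*

1. *If $b=0$, then $\Delta(c)=0$ for some $c\in\mathcal C$.*
2. *If $b=1$, then $\Delta(c)\geq\theta$ for all $c\in\mathcal C$.*

A witness is thus a claim about $L$ integer inner products. When $b=1$, every admissible claim is wrong on average.

**LEMMA 2.** *Suppose that a prediction problem has a witness system with $|\mathcal C|\leq m$, and let $\gamma\leq\theta/(15k^2)$. Then a learner for any of Tasks A, B and C, in dimension $L(k+1)^2+2$, predicts $b$ with probability at least $\frac12+\frac1{4m}$. The reduction converts each example separately and does not use the key.*

The margin in Lemma 2 does not depend on $L$. The proof occupies the next two subsections. List the elements of $\mathcal C$ as $c^1,\dots,c^m$, with repetitions if necessary.

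### 4.2. Representing Words

For a witness $c$, put $\alpha_t=(c_t/\sqrt k,\,-A_t)$ and $\beta_t=(\sqrt k,\,B_t)$. Both have squared norm at most $2k$, and $\alpha_t\cdot\beta_t=c_t-A_t\cdot B_t$. Define
$$a(\xi,c)=\frac1{\sqrt5\,k}\Big(\Big(\frac{\alpha_t\otimes\alpha_t}{\sqrt L}\Big)_{t\leq L},\,-\frac\theta2\Big),\qquad u(\kappa)=\frac1{\sqrt5\,k}\Big(\Big(\frac{\beta_t\otimes\beta_t}{\sqrt L}\Big)_{t\leq L},\,1\Big).$$
Both vectors lie in the unit ball, because $4k^2+1\leq5k^2$. Also,
$$u(\kappa)\cdot a(\xi,c)=\frac{\Delta(c)-\theta/2}{5k^2}.\tag1$$
If $b=1$, this is at least $\theta/(10k^2)$ for every $c^i$. If $b=0$, it equals $-\theta/(10k^2)$ for some $c^i$.

*Task C.* Attach the witness to the key instead, by taking $\alpha_t=(\sqrt k,\,A_t)$ and $\beta_t=(c_t/\sqrt k,\,-B_t)$. The same formulas now give one point $a(\xi)$ and $m$ vectors $u(\kappa,c^i)$, and (1) still holds. This is an instance of Task C whose positive points are those with $b=1$.

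*Task B.* Present the word $a(\xi,c^i)$ for a uniformly random $i$, and call it gold when $b=1$. By (1), $u(\kappa)$ is one-sided and
$$\Pr[\text{non-gold},\ u\cdot a>0]\leq\tfrac12-\tfrac1{2m}.$$
Predict $b=1$ exactly when the learned filter passes the word. The error is at most $\frac12-\frac1{2m}+\frac2{8m}=\frac12-\frac1{4m}$.

### 4.3. Representing Phrases

For Task A we build a sentence of $2m$ words. Let $a_0$ be the unit vector along the last coordinate of $a(\xi,c)$. For $1\leq i\leq m$, set
$$\phi_{\rm w}(x_{2i-1})=\frac{(a(\xi,c^i),1)}{\sqrt2},\qquad\phi_{\rm w}(x_{2i})=\frac{(a_0,1)}{\sqrt2}.$$
Take $\mathbf w_S^*=(u(\kappa),0)$ and $\mathbf w_E^*=(0,1)$. Every word passes the end filter with margin at least $\gamma$, and so does every even word with the start filter. By (1), all odd words pass the start filter with margin at least $\gamma$ when $b=1$. When $b=0$, at least one odd word is blocked.

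Phrases have a single non-zero feature, to which the ranker gives weight one. Its value is
$$\phi_{\rm p}(s,e)=\begin{cases}\frac12&\text{if }e=s+1\text{ and }s\text{ is odd},\\[2pt]\frac12+\frac1{4m}&\text{if }e=s+1\text{ and }s\text{ is even},\\[2pt]-1&\text{otherwise.}\end{cases}$$
The correct solution is $y_b$, where
$$y_1=\{(1,2),(3,4),\dots,(2m-1,2m)\},\qquad y_0=\{(2,3),(4,5),\dots,(2m-2,2m-1)\}.$$
Condition 1 of Definition 1 holds by the previous paragraph. For condition 2, note that the two-word phrases of a solution are disjoint, and consider two kinds of solution.

- A solution with $m$ two-word phrases contains $y_1$. If it is not $y_1$, it scores at least $1$ less than $y_1$.
- Let $z\neq y_0$ have fewer than $m$ two-word phrases. Then $z$ has at most $m-2$ of them, or has one with an odd start, or strictly contains $y_0$. In each case it scores at least $1/(4m)$ less than $y_0$.

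The score of $y_1$ is $m/2$, and that of $y_0$ is at most $m/2-1/4$. So $y_1$ wins by at least $1/4$ when $b=1$. When $b=0$, every solution containing $y_1$ has a blocked phrase, and $y_0$ beats all the remaining solutions by at least $1/(4m)$.

The examples are therefore jointly separable with margins $(\gamma,1/(4m))$, and a correct parse reveals $b$. This completes the proof of Lemma 2. □

## 5. Lower Bounds

### 5.1. On Statistical Queries

A statistical query learner (Kearns, 1998) submits functions of a labelled example with values in $[-1,1]$. It receives their expectations up to an additive tolerance $\tau$, and must succeed for all legal answers. If it makes $J$ queries, we call $J/\tau^2$ its *complexity*. The reductions of Lemma 2 map queries to queries with the same tolerance; for Task B one averages over $i$.

The hard problem spreads the label over $L$ parities with a linear code. The code has two roles. It forces a false witness to be wrong in many blocks, and it makes every informative character involve many blocks of the key.

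Let $k\geq42$, and let $L$ be a positive multiple of $10$.

**LEMMA 3.** *There are a binary matrix $G$ of size $L/2\times L$ and a vector $\sigma\in\mathbb F_2^{L/2}$ such that:*

1. *For every non-zero $v\in\mathbb F_2^{L/2}$, the word $vG$ has weight greater than $L/10$.*
2. *Every $z\in\mathbb F_2^L$ with $Gz=\sigma$ has weight greater than $L/10$.*

*Proof.* A Hamming ball of radius $L/10$ has at most $2^{0.47L}$ points. The balls around a linear code of dimension less than $L/2$ therefore do not cover $\mathbb F_2^L$. Choose the rows of $G$ one at a time, each at distance greater than $L/10$ from the span of the earlier rows. This gives the first property. The ball around zero has fewer than $2^{L/2}$ images under $G$, so some $\sigma$ is not among them. □

A key is $\kappa=(\kappa_1,\dots,\kappa_L)$, with each $\kappa_t\in\{0,1\}^k$ non-zero. An instance is $\xi=(\xi_1,\dots,\xi_L)$, with $\xi_t\in\{0,1\}^k$. Let $z(\xi)\in\mathbb F_2^L$ have coordinates $\xi_t\cdot\kappa_t\bmod2$. Under $\mathcal D_\kappa$, the bit $b$ is uniform and $\xi$ is uniform subject to
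$$Gz(\xi)=b\,\sigma .$$

**LEMMA 4.** *This problem has a witness system with parameters $(k,L,1/10)$.*

*Proof.* Take $A_t=\xi_t$, $B_t=\kappa_t$ and $\mathcal C=\{c:G(c\bmod2)=0\}$. If $b=0$, the vector of true inner products lies in $\mathcal C$. If $b=1$, its difference from any $c\in\mathcal C$, reduced modulo two, is mapped by $G$ to $\sigma$. By Lemma 3, more than $L/10$ coordinates differ, so $\Delta(c)\geq1/10$. □

Let $\mathcal D_0$ be the uniform distribution on all pairs $(\xi,b)$. Write $\mathbb E_\kappa$ and $\mathbb E_0$ for expectations under $\mathcal D_\kappa$ and $\mathcal D_0$.

**LEMMA 5.** *Let $Q=2^{kL/20}$. There is a set $\mathcal K$ of keys such that every real function $f(\xi,b)$ satisfies*
$$\frac1{|\mathcal K|}\sum_{\kappa\in\mathcal K}(\mathbb E_\kappa f-\mathbb E_0f)^2\leq\frac{\mathbb E_0f^2}{Q}.$$

*Proof.* Choose keys greedily so that any two agree in fewer than $L/10$ blocks. Each choice excludes at most $2^L(2^k-1)^{9L/10}$ of the $(2^k-1)^L$ keys. Hence
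$$|\mathcal K|\geq2^{(k-1)L/10-L}\geq2^LQ,$$
where the last step uses $k\geq42$.

Since every $\kappa_t$ is non-zero, $z(\xi)$ is uniform when $\xi$ is. Since $G$ has full rank, $Gz(\xi)$ is uniform too. The density of $\mathcal D_\kappa$ with respect to $\mathcal D_0$ is thus $2^{L/2}\,\mathbf 1[Gz(\xi)=b\sigma]=1+\rho_\kappa$, where
$$\rho_\kappa(\xi,b)=\sum_{v\neq0}(-1)^{b\,(v\cdot\sigma)}\prod_{t:\,(vG)_t=1}(-1)^{\xi_t\cdot\kappa_t}.$$

Each summand is a character of $(\xi,b)$. The blocks of $\xi$ on which it depends form the support of $vG$, and so determine $v$. In particular the summands are distinct, and $\mathbb E_0\rho_\kappa^2\leq2^L$.

If $\rho_\kappa$ and $\rho_{\kappa'}$ shared a character, the two keys would agree on the support of some $vG$ with $v\neq0$. By Lemma 3 this is impossible for distinct members of $\mathcal K$. The functions $\rho_\kappa$ are therefore orthogonal, and Bessel's inequality gives
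$$\sum_{\kappa\in\mathcal K}(\mathbb E_0[f\rho_\kappa])^2\leq2^L\,\mathbb E_0f^2.$$
Divide by $|\mathcal K|$. □

Combining these lemmas with the standard argument of Blum et al. (1994) and Feldman et al. (2017) gives the first lower bound.

**THEOREM 3.** *There are constants $c,\gamma_0>0$ with the following property. Let $\gamma\leq\gamma_0$ and $m\geq\gamma^{-5}$, and put*
$$H=m^{\,c\,\gamma^{-1/2}/\log(1/\gamma)}.$$
*In some dimension $d=O(\gamma^{-1}\log m)$:*

1. *Every statistical query learner for Task A, B or C has complexity at least $H$.*
2. *Let $\Psi$ be any map from sentence-solution pairs to a Hilbert space, with $\|\Psi(x,y)-\Psi(x,z)\|\leq R$ for all $x,y,z$. Suppose that, for each distribution of Task A, some unit vector scores the correct solution above all others by $\delta'$ throughout the support. Then $R^2/\delta'^2\geq H$.*

*Proof.* Take $k=\lfloor(150\gamma)^{-1/2}\rfloor$, which is at least $42$ for small $\gamma_0$. Let $L$ be the largest multiple of $10$ with $(k+1)^L\leq m$. Since $(k+1)^{10}\leq\gamma^{-5}\leq m$, we have $L\geq10$, and so $2L\geq\log m/\log(k+1)$. Thus
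$$Q\geq m^{k/(40\log(k+1))}.$$
For small $\gamma_0$ and suitable $c$, this gives $Q\geq64m^2$ and $\sqrt Q\geq H$. By Lemmas 2 and 4, a learner for any of the tasks predicts $b$ with advantage at least $1/(4m)$ over one half, for every key.

Let the oracle answer $\mathbb E_0f$ whenever this is legal, and $\mathbb E_\kappa f$ otherwise. Fix the learner's coins, and consider the run in which all answers are $\mathbb E_0f$. This run does not depend on the key. By Lemma 5 and Markov's inequality, one of its answers is illegal for at most a fraction $J/(\tau^2Q)$ of the keys in $\mathcal K$.

For all other keys the learner outputs the same predictor. Let $g(\xi)$ be its probability of predicting $1$. Its advantage is $\mathbb E_\kappa f$ for $f=(2b-1)(g(\xi)-\frac12)$, and $\mathbb E_0f=0$. By Lemma 5, the average of $|\mathbb E_\kappa f|$ over $\mathcal K$ is at most $Q^{-1/2}$. Averaging over keys and coins,
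$$\frac1{4m}\leq\frac J{\tau^2Q}+\frac1{\sqrt Q}.$$
Hence $J/\tau^2\geq Q/(8m)\geq\sqrt Q\geq H$.

For the second part, let $x$ be the sentence built from $\xi$, and put $f=(2b-1)(\Psi(x,y_1)-\Psi(x,y_0))$. Then $\mathbb E_0f=0$ and $\|f\|\leq R$. The margin assumption gives $\|\mathbb E_\kappa f\|\geq\delta'$ for every key. Summing Lemma 5 over orthonormal coordinates of $f$ gives $\delta'^2\leq R^2/Q$. □

The obstacle is computational. There are at most $2^{kL}$ keys, so a majority vote over the consistent keys makes only $O(\gamma^{-1/2}\log m)$ mistakes. These particular instances can also be solved by Gaussian elimination, which is not a statistical query algorithm. The next subsection treats arbitrary algorithms.

### 5.2. On Learning With Errors

In Learning With Errors (Regev, 2009), a secret $\kappa$ is uniform in $\mathbb Z_q^N$. A sample is $(\omega,\ \omega\cdot\kappa+\eta\bmod q)$, where $\omega$ is uniform in $\mathbb Z_q^N$. We take $\eta$ to be the integer nearest to a centred Gaussian with standard deviation $q/N$.

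**ASSUMPTION 1.** *There are $c_0>0$ and polynomially bounded moduli $q=q(N)\geq N^2$ such that, for all large $N$, no circuit of size $2^{c_0N}$ distinguishes independent samples with a common secret from uniform ones with advantage $1/10$.*

Here we cannot design the distribution around a code, so we encode the instance and the key instead. The construction is the protocol of Aaronson and Wigderson (2009), with each field element split into binary digits to keep the margin large.

**LEMMA 6.** *Consider a prediction problem in which the instance $\xi$ and a vector $\bar\kappa$ determined by the key lie in $\{0,\dots,q-1\}^{kr}$, with $q\geq2$. Suppose that $b=\lambda(\xi\cdot\bar\kappa)$ for a fixed function $\lambda$ on the integers with $\lambda(0)=0$. If there is a prime $p$ with $krq^2<p\leq2^h$, then the problem has a witness system with parameters $(k,\,4rh^2,\,1/(2h^2))$.*

*Proof.* Arrange $\xi$ and $\bar\kappa$ in $k$ rows of length $r$. Let $f_i$ and $g_i$ be the polynomials over $\mathbb F_p$, of degree less than $r$, whose values at $1,\dots,r$ are the respective $i$-th rows. Put $F=\sum_{i\leq k}f_ig_i$, which has degree at most $2r-2$. The integer $\xi\cdot\bar\kappa$ is less than $p$, so it is the representative in $\{0,\dots,p-1\}$ of $\sum_{j\leq r}F(j)$.

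Index the blocks by triples $(t,\mu,\nu)$, with $1\leq t\leq4r$ and $0\leq\mu,\nu<h$. The points $t$ are distinct in $\mathbb F_p$, since $p>4r$. Let $A_{t,\mu,\nu}$ list the $\mu$-th binary digits of $f_1(t),\dots,f_k(t)$. Let $B_{t,\mu,\nu}$ list the $\nu$-th binary digits of $g_1(t),\dots,g_k(t)$. For a candidate witness $c$, define
$$F_c(t)=\sum_{\mu,\nu}2^{\mu+\nu}c_{t,\mu,\nu}\bmod p,$$
and let $V_c\in\{0,\dots,p-1\}$ represent $\sum_{j\leq r}F_c(j)$. If all the entries of $c$ with first index $t$ are the true inner products, then $F_c(t)=F(t)$.

Let $\mathcal C$ consist of those $c$ for which $F_c$ agrees on $1,\dots,4r$ with a polynomial of degree at most $2r-2$, and $\lambda(V_c)=0$. This set contains the zero vector. If $b=0$, it also contains the vector of true inner products.

Suppose that $b=1$ and $c\in\mathcal C$. Then $V_c\neq\xi\cdot\bar\kappa$, so $F_c$ and $F$ are different polynomials. They differ at more than $2r$ of the $4r$ points, and each such point contributes a wrong entry of $c$. Hence $\Delta(c)\geq2r/(4rh^2)=1/(2h^2)$. □

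**THEOREM 4.** *Under Assumption 1 there are constants $c,C>0$ with the following property. Let $\Lambda=\log(\gamma^{-1}\log m)$, and suppose that*
$$\gamma^{-1/2}\geq C\Lambda^4\qquad\text{and}\qquad\log m\geq C\Lambda^3.$$
*Then, in some dimension $d=O(\gamma^{-1}\log m)$, every algorithm for Task A, B or C needs time at least*
$$m^{\,c\,\gamma^{-1/2}/\Lambda^4}$$
*to train and to predict on one example.*

*Proof.* For a constant $C_1$ chosen below, set
$$h=\lceil C_1\Lambda\rceil,\qquad k=\Big\lfloor\frac1{h\sqrt{60\gamma}}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log m}{4h^2\Lambda}\Big\rfloor,\qquad N=kr-1.$$
If $C$ is large in terms of $C_1$, then $k\geq2$ and $r\geq1$. For a constant $c_1>0$ independent of $C$,
$$c_1\,\frac{\gamma^{-1/2}\log m}{\Lambda^4}\leq N<2^\Lambda\leq m.\tag2$$
In particular $N\geq c_1C\log m$, so $N$ is large. Since $q(N)$ is polynomially bounded and $N<2^\Lambda$, we can fix $C_1$ so that $2krq^2\leq2^h$. Bertrand's postulate then supplies the prime required by Lemma 6.

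Given a sample $(\omega,v)$, draw a uniform bit $b$ and put
$$\xi=(\omega,\ v+b\lfloor q/2\rfloor\bmod q),\qquad\bar\kappa=(-\kappa\bmod q,\ 1).$$
Let $\lambda(V)=1$ exactly when $V\bmod q$ lies in $(q/4,3q/4)$. For a Learning With Errors sample with $|\eta|<q/5$, we have $b=\lambda(\xi\cdot\bar\kappa)$. The event $|\eta|\geq q/5$ has probability at most $2e^{-N^2/72}$. Conditioning on its complement changes the distribution of $2^{c_0N}$ samples negligibly, and gives a prediction problem to which Lemma 6 applies.

The resulting witness system satisfies
$$|\mathcal C|\leq(k+1)^{4rh^2}\leq2^{4rh^2\Lambda}\leq m,\qquad\frac\theta{15k^2}=\frac1{30h^2k^2}\geq2\gamma.$$
Round the coordinates of the example vectors toward zero to $O(\log(d/\gamma))$ bits, which leaves margin at least $\gamma$. Listing $\mathcal C$ and converting an example take time $m^{O(1)}$.

Suppose that a learner runs in time $t$, and always stop it after $t$ steps. By Lemma 2, for every secret it predicts a fresh $b$ with probability at least $\frac12+\frac1{4m}$. On uniform samples $b$ is independent of $\xi$, so the probability is exactly $\frac12$. Repeat training and testing $O(m^2)$ times on fresh samples, and compare the frequency of success with $\frac12+\frac1{8m}$. By Hoeffding's inequality, this distinguishes the two sources with advantage greater than $1/10$.

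The distinguisher is a circuit of size $(tm)^{C_2}$ for a constant $C_2$, so Assumption 1 gives $(tm)^{C_2}\geq2^{c_0N}$. Since $N\geq c_1C\log m$, taking $C$ large gives $t\geq2^{c_0N/(2C_2)}$. The claim follows from (2). □

For example, when $\gamma=1/\log m$, Theorem 4 and Corollary 1 place the running time between
$$m^{\Omega(\sqrt{\log m}/(\log\log m)^4)}\qquad\text{and}\qquad m^{O(\sqrt{\log m})}.$$
By the conversion used in Corollary 1, the lower bound also applies to online recognizers. It bounds the product of the mistake bound and the time per sentence, whatever the feedback rule.

### 5.3. Comparing to Related Works

Table I compares our bounds for Task C with the closest earlier ones.

*Table I. Learning $m$ halfspaces with margin $\gamma$. Polynomial factors in the dimension are omitted.*

| Reference | Type | Bound |
|---|---|---|
| Klivans & Servedio (2008) | upper | $(\gamma^{-1}\log m)^{O(\gamma^{-1/2}\log m)}$ |
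| Goel & Klivans (2019) | upper | polynomial in $m$ for fixed $\gamma$ |
| Corollary 1 | upper | $m^{O(\gamma^{-1/2})}$ |
| Tiegel (2024); Patel & Vempala (2026) | lower, statistical queries | $2^{\Omega(\gamma^{-1/2})}$ |
| Theorem 3, for $m\geq\gamma^{-5}$ | lower, statistical queries | $m^{\Omega(\gamma^{-1/2}/\log(1/\gamma))}$ |
| Theorem 4, in its stated range | lower, under Assumption 1 | $m^{\Omega(\gamma^{-1/2}/\Lambda^4)}$ |

The earlier lower bound is expressed here in terms of the margin. It comes from writing one parity of $k$ bits as an intersection of $O(k)$ halfspaces over quadratic features, and it corresponds to a single block of our construction. Using many blocks without a code would divide the margin by their number. The code removes that loss, and this moves $m$ into the base of the bound.

Technically, the closest work is that of Abboud and Ron-Zewi (2024). They use a Merlin–Arthur protocol for inner product to obtain a quadratic relation between the approximation gap and the saving in running time for closest pair problems. The idea of certifying many short inner products, and of using a code to expose false claims, belongs to that line of work. What we add is its use against learning, together with the distribution of Section 5.1 and the embedding into phrase recognition.

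## 6. Conclusions

Convergence is possible when the filters make one-sided errors and the ranker depends on them. For each fixed filter margin, the number of mistakes is polynomial in the sentence length and the inverse ranker margin. The degree of that polynomial, however, grows like $\gamma^{-1/2}$. No statistical query learner and no kernel in the perceptron bound improves this exponent by more than a logarithmic factor. Under Assumption 1, and in the range of Theorem 4, no algorithm improves it by more than a factor $O(\Lambda^4)$. A bound polynomial in all the parameters, like the one for independent training on fully separable data, is therefore unavailable in these models.

Several questions remain. A factor $\log(1/\gamma)$ separates the exponents of Corollary 1 and Theorem 3. For constant $\gamma$, our lower bound covers statistical queries and kernel margins but not arbitrary algorithms. Theorem 1 concerns a different update from that of the FR-Perceptron, and we make no convergence claim for the original rule.

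Finally, the hard sentences are long. With sentences of bounded length, the problem still contains the learning of an intersection of two halfspaces with a margin. Despite recent algorithms for two halfspaces (Diakonikolas et al., 2025; Alman, Patel, & Servedio, 2026; Lu, 2026), it is not known whether that problem can be solved in polynomial time, and our results do not settle it.
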